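\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rme{{\rm e}}
\def\Frgd{F_{\rm rgd}}
\def\cO{\mathcal{O}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\rO{{\rm O}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A regularity threshold for thermodynamic integration]{A sharp regularity threshold for thermodynamic integration with Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leli\`evre, Rousset and Stoltz compute free energy differences by averaging the Lagrange multipliers of a Metropolized constrained Langevin scheme. Their method uses only first derivatives of the reaction coordinate, but its second order accuracy is proved for smooth coordinates. We determine the H\"older regularity it needs, for stationary averages on compact regular level sets and a $C^2$ potential.
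(i) A reweighting of the multipliers, with an endpoint correction, removes the time discretization error at every sufficiently small time-step~$h$. This holds for $C^1$ coordinates, and for coordinates with mild kinks.
(ii) For $C^{1,\alpha}$ coordinates, the original method yields free energy differences with a bias $\rO(h^{3\alpha-1})$.
(iii) This order is optimal for every $\alpha\in(0,1]$, so the method is consistent on the class $C^{1,\alpha}$ if and only if $\alpha>1/3$. For the mean force at a single point, the threshold is $1/2$. For a piecewise linear coordinate with hexagonal level sets and no potential, the method converges to $9/8$ of the correct value.
\end{abstract}

\maketitle

\section{Introduction and main results}

A free energy profile along a reaction coordinate can be obtained by holding the coordinate at successive values, measuring the average force needed to hold it, and integrating this force. In a simulation, the force is read from the Lagrange multipliers of the constraint. This is attractive because the analytical expression of the mean force contains the Hessian of the reaction coordinate, whereas the multipliers require only its gradient.

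The algorithm can therefore be run with coordinates which have no Hessian. Minimal distances, maximal extensions and neural networks with piecewise linear activations are examples. It is natural to ask whether the output is then correct, and more generally how many derivatives the method needs. We show that the answer, on the H\"older scale, is anything more than $4/3$.

This section describes the setting and the three contributions of the paper. The assumptions are stated precisely in Section~\ref{sec:prelim}.

\subsection{General setting}

We follow the framework of~\cite{LRS12}. Positions $q$ belong to $\R^n$, and some of their components may be periodic. The Hamiltonian is $H(q,p)=|p|^2/2+V(q)$ with $V\in C^2$, and $\beta>0$ is the inverse temperature. A constant mass matrix can be reduced to the identity by a linear change of variables.

The reaction coordinate $\xi:\R^n\to\R^m$ has level sets $\Sigma(z)=\xi^{-1}(z)$ of dimension $d=n-m\geq1$, which we assume to be compact. Their surface measures are denoted by $\sigma_z$. We set $G=\nabla\xi^T\nabla\xi$ and $T_q=\ker\nabla\xi(q)^T$. The rigid free energy is
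\begin{equation}\label{eq:F}
\Frgd(z)=-\frac1\beta\ln Z(z),\qquad Z(z)=\int_{\Sigma(z)}\rme^{-\beta V}\,d\sigma_z ,
\end{equation}
and the constrained canonical distribution is
\[
\mu_z(dq\,dp)=\frac1{Z(z)}\Big(\frac\beta{2\pi}\Big)^{d/2}\rme^{-\beta H(q,p)}\,dp\,\sigma_z(dq),\qquad q\in\Sigma(z),\ p\in T_q .
\]
The standard free energy is $\Frgd-\beta^{-1}\ln\int(\det G)^{-1/2}d\mu_z$, up to a constant \cite[Section~4]{LRS12}. The scheme below samples positions exactly, so this correction adds no time discretization error. We therefore consider only $\Frgd$.

\subsection{The Lagrange multiplier estimator}

A RATTLE step of length $h$ maps $(q,p)$ to $(q',p')$ according to
\begin{equation}\label{eq:rattle}
\left\{\begin{aligned}
p^{1/2}&=p-\tfrac h2\nabla V(q)+\nabla\xi(q)\lambda,\\
q'&=q+hp^{1/2}, & \xi(q')&=z,\\
p'&=p^{1/2}-\tfrac h2\nabla V(q')+\nabla\xi(q')\lambda',\qquad & \nabla\xi(q')^Tp'&=0.
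\end{aligned}\right.
\end{equation}
The Generalized Hybrid Monte Carlo (GHMC) method \cite[Algorithm~3.5]{LRS12} combines this step with a Metropolis test and a thermostat. To keep~\eqref{eq:rattle} well defined, momenta with $h|p|>a$ are rejected, where $a>0$ is a small constant. The method leaves invariant the measure $\mu_z$ conditioned on $\{h|p|\leq a\}$, whose expectation is denoted by $\E_{z,h}$. Our object of study is
\begin{equation}\label{eq:A}
\boxed{\ A_h(z)=\E_{z,h}\Big(\frac{\lambda+\lambda'}h\Big).\ }
\end{equation}
This is the stationary mean of the estimator of $\nabla\Frgd(z)$ in \cite[Section~4.3]{LRS12}, the multipliers being recorded for every proposal, accepted or not. It is also the longtime limit of that estimator when the chain is ergodic.

The relation between constraint forces and free energy goes back to \cite{CCHK89,MKSS96,SC98}. It was analyzed in~\cite{CLV08} for overdamped dynamics and in~\cite{LRS12} for Langevin dynamics. For smooth $\xi$, it is shown in \cite[Proposition~4.6 and Section~4.3.3]{LRS12} that
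\begin{equation}\label{eq:known}
A_h(z)=\nabla\Frgd(z)+\rO(h^2).
\end{equation}
The proof uses a Taylor expansion of $\xi$ with a fourth order remainder. Later works \cite{ZHG18,LRS19} made the sampling exact for large time-steps. Nonequilibrium methods without time discretization error are also available, see \cite{LODG06}, \cite[Theorem~5.5]{LRS12} and~\cite{SCGLS25}. We are not aware of an exact version of~\eqref{eq:known}, nor of an analysis of~\eqref{eq:A} for coordinates of low regularity.

\subsection{An exact formula}

\underline{Our first result} (Theorem~\ref{th:exact}) gives two explicit bounded functions $w$ and $g$ of a single RATTLE step such that
\begin{equation}\label{eq:exact}
\Frgd(z_1)-\Frgd(z_0)=\int_{z_0}^{z_1}\frac{\E_{z,h}(g)}{\E_{z,h}(w)}\cdot dz+\frac1\beta\ln\frac{\E_{z_1,h}(w)}{\E_{z_0,h}(w)}
\end{equation}
for every $h$ below a fixed threshold. Here and below, the integral is taken along the segment from $z_0$ to $z_1$. The functions $w$ and $g$ involve no second derivative. The identity holds for $C^1$ coordinates with $\nabla\xi$ of full rank, and it allows for kinks across which the gradient turns by an acute angle. It is also the main tool for the other results.

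\subsection{Error estimates and their optimality}

\underline{Our second result} (Theorem~\ref{th:upper}) concerns the uncorrected estimator. If $\nabla\xi$ has full rank and is H\"older continuous with exponent $\alpha\in(0,1]$, then
\begin{equation}\label{eq:upper}
\int_{z_0}^{z_1}A_h(z)\cdot dz=\Frgd(z_1)-\Frgd(z_0)+\rO(h^{3\alpha-1}).
\end{equation}
In particular, a Lipschitz gradient is enough for second order accuracy on free energy differences. For $\alpha>1/2$, we also obtain $A_h=\nabla\Frgd+\rO(h^{2\alpha-1})$.

\underline{Our third result} (Theorem~\ref{th:lower}) is that~\eqref{eq:upper} is optimal for every $\alpha\in(0,1]$. In the examples, the level sets are translates of one curve and the free energy is constant. Nevertheless the multipliers report a mean force of size $h^{3\alpha-1}$, at least along a sequence of time-steps. For $\alpha<1$, neither a fixed linear combination of the two multipliers nor a Richardson extrapolation improves this order. The pointwise order $2\alpha-1$ is optimal for $1/2<\alpha<1$, and $A_h$ may diverge at a point when $\alpha\leq1/2$. Finally, Proposition~\ref{p:polygon} computes a nonzero limiting bias for coordinates with polygonal level sets.

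The exponent $1/3$ arises as it does in Onsager's criterion for energy conservation in ideal fluids \cite{CET94,Eyink94}. Each multiplier has size $h^\alpha$, and $A_h$ is a gradient in~$z$ up to a cubic term divided by $h$. Our use of lacunary series to make the cubic term large is borrowed from that field \cite{Eyink94,CCFS08}.

All these results concern the time discretization bias of the Metropolized scheme, with the constraints solved exactly. We do not study statistical errors, quadrature errors in $z$, or the scheme without Metropolis correction.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the RATTLE step at low regularity. Formula~\eqref{eq:exact} is proved in Section~\ref{sec:exact}, and the error estimates in Section~\ref{sec:upper}. The examples are constructed in Section~\ref{sec:lower}. They rely on a Fourier computation given in Section~\ref{sec:app}.

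\section{Preliminaries}\label{sec:prelim}

We state the assumptions in Section~\ref{sec:ass}, construct the projection in Section~\ref{sec:proj}, and express the phase space measure in terms of two successive positions in Section~\ref{sec:meas}.

\subsection{Notation and assumptions}\label{sec:ass}

The orthogonal projector onto $T_q$ is $P(q)$, and
\[
B=B(q,q')=\nabla\xi(q')^T\nabla\xi(q)\in\R^{m\times m}.
\]
A quantity is $\rO(h^\infty)$ if it is $\rO(h^k)$ for all $k$.

The values of the coordinate range over a bounded convex open set $\cO\subset\R^m$. Throughout, $\xi$ is locally Lipschitz, $\cK=\xi^{-1}(\overline\cO)$ is compact, and $\Sigma(z)\neq\emptyset$ for $z\in\overline\cO$. The measure $\sigma_z$ is the $d$-dimensional Hausdorff measure on $\Sigma(z)$. We use two regularity assumptions.

\begin{itemize}
\item[(H)] There are $r,c_0>0$ and a closed Lebesgue null set $\cS$, with $\sigma_z(\cS)=0$ for all $z\in\overline\cO$, such that the following holds on $U=\{{\rm dist}(\cdot,\cK)<2r\}$. The function $\xi$ is $C^1$ on $U\setminus\cS$, and
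\[
\theta^TB(q,q')\theta\geq c_0|\theta|^2\qquad(\theta\in\R^m,\ q,q'\in U\setminus\cS,\ |q'-q|\leq2r).
\]
\item[(H$_\alpha$)] The function $\xi$ is $C^{1,\alpha}$ near $\cK$, and $\nabla\xi$ has rank $m$ on $\cK$.
\end{itemize}

By uniform continuity, every $C^1$ coordinate of full rank on $\cK$ satisfies (H) with $\cS=\emptyset$. In particular (H$_\alpha$) implies (H).

\subsection{The local projection}\label{sec:proj}

Let $J(q,q')$ be the Jacobian of the orthogonal projection from $T_{q'}$ to $T_q$. If the columns of $e_q$ form an orthonormal basis of $T_q$, then $J(q,q')=|\det(e_q^Te_{q'})|$. Hence
\begin{equation}\label{eq:Jsym}
J(q,q')=J(q',q),
\end{equation}
as observed in \cite[Section~2.1]{ZHG18}.

\begin{lemma}\label{l:proj}
Assume {\rm(H)}. There are $r_0\in(0,r]$ and $K\geq1$ such that the following holds for every $q\notin\cS$ with ${\rm dist}(q,\cK)<r$.
\begin{enumerate}[\rm(i)]
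\item For $y\in T_q$ with $|y|\leq r_0$, and $|z'-\xi(q)|\leq r_0$, there is a point
\[
Q(q,y,z')=q+y+\nabla\xi(q)\theta\in\Sigma(z')
\]
which is $K$-Lipschitz in $(y,z')$. Every $q'\in\Sigma(z')$ with $|q'-q|\leq r_0$ equals $Q(q,P(q)(q'-q),z')$.
\item Wherever $Q\notin\cS$, it is $C^1$ in $(y,z')$, and $\partial_{z'}Q=\nabla\xi(q)B(q,Q)^{-1}$.
\item If $z'\in\overline\cO$, then $Q\notin\cS$ for almost every $y$. The change of variables $q'=Q(q,y,z')$ gives $dy=J(q,q')\,\sigma_{z'}(dq')$.
\end{enumerate}
Moreover, $z\mapsto\sigma_z$ is weakly continuous on $\overline\cO$, and $Z$ is continuous and positive there.
\end{lemma}

\begin{proof}
Let $L$ bound $|\nabla\xi|$ on $U\setminus\cS$. For $|y|\leq r/2$, consider the map $\Phi(\theta)=\xi(q+y+\nabla\xi(q)\theta)$ on the ball $|\theta|\leq r/(2L)$. It satisfies
\begin{equation}\label{eq:mono}
(\Phi(\theta_1)-\Phi(\theta_2))\cdot(\theta_1-\theta_2)\geq c_0|\theta_1-\theta_2|^2 .
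\end{equation}
Indeed, (H) gives this inequality when the outer function $\xi$ is mollified, and it passes to the limit.

We have $|\Phi(0)-z'|\leq(L+1)r_0$. For small $r_0$, it follows that $(\Phi(\theta)-z')\cdot\theta>0$ on the boundary of the ball. By Brouwer's theorem, $\Phi(\theta)=z'$ has a solution in the interior. By~\eqref{eq:mono}, this solution is unique and uniformly Lipschitz in $(y,z')$. If $|q'-q|\leq r_0$, then $q'=q+y+\nabla\xi(q)\theta$ with $|y|\leq r_0$ and $|\theta|\leq r_0/\sqrt{c_0}$. For small $r_0$, uniqueness completes the proof of~(i).

Item (ii) is the implicit function theorem. The inverse of $y\mapsto Q$ is an orthogonal projection, so (iii) follows from $\sigma_{z'}(\cS)=0$ and the area formula.

Finally, let $q_0\in\Sigma(z)$ and take $q\notin\cS$ close to $q_0$. For $z'$ close to $z$, the map $Q(q,\cdot,z')$ parametrizes $\Sigma(z')$ near $q_0$. This shows that $Z(z)>0$. By (ii) and~(iii), $\partial_yQ(q,y,z')\to\partial_yQ(q,y,z)$ for almost every $y$ as $z'\to z$. These derivatives are bounded, so dominated convergence and a partition of unity give the weak continuity.
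\end{proof}

\subsection{Phase space measures}\label{sec:meas}

Fix $0<a\leq r_0/(2K)$, and $h_0\in(0,1]$ such that $h_0^2\sup_U|\nabla V|\leq a$. For $h\leq h_0$ and $h|p|\leq a$, we solve~\eqref{eq:rattle} by
\begin{equation}\label{eq:y}
q'=Q(q,y,z),\qquad y=hp-\frac{h^2}2P(q)\nabla V(q).
\end{equation}
Then $|y|\leq3a/2$ and $|q'-q|\leq K|y|\leq r_0$. The step is defined almost everywhere, and~\eqref{eq:rattle} can be written as
\begin{equation}\label{eq:sym}
\begin{aligned}
p+\nabla\xi(q)\lambda&=\frac{q'-q}h+\frac h2\nabla V(q),\\
-p'+\nabla\xi(q')\lambda'&=\frac{q-q'}h+\frac h2\nabla V(q').
\end{aligned}
\end{equation}
The left-hand sides are decompositions into tangential and normal parts. Thus $p,p',\lambda,\lambda'$ are functions of $(q,q')$. Exchanging $q$ and $q'$ exchanges $p$ with $-p'$, and $\lambda$ with $\lambda'$. Every pair in $\Sigma(z)\setminus\cS$ with $|q'-q|\leq a/2$ comes from a momentum with $h|p|\leq a$. By Lemma~\ref{l:proj},
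\begin{equation}\label{eq:pair}
\Big(\frac\beta{2\pi}\Big)^{d/2}dp\,\sigma_z(dq)=C_h\,J(q,q')\,\sigma_z(dq)\,\sigma_z(dq'),\qquad C_h=\Big(\frac\beta{2\pi h^2}\Big)^{d/2}.
\end{equation}

In view of~\eqref{eq:Jsym}, the map $(q,p)\mapsto(q',-p')$ is a measure preserving involution of $\{h|p|\leq a,\ h|p'|\leq a\}$. This is the property of RATTLE on which the invariance of the truncated canonical distribution under GHMC rests \cite[Section~3.2.3]{LRS12}. That invariance therefore persists under~(H).

In the proofs we use the unnormalized average
\[
\av{X}=\int_{\{h|p|\leq a\}}X\,d\mu_z=\av1\,\E_{z,h}(X).
\]
The factor $\av1$ does not depend on $z$, and equals $1+\rO(h^\infty)$.

\section{Thermodynamic integration without time discretization error}\label{sec:exact}

The idea is to replace $H$ by an energy which depends only on the two positions:
\[
\widetilde H(q,q')=\frac{|q'-q|^2}{2h^2}+\frac{V(q)+V(q')}2 .
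\]
The associated partition function can be differentiated in $z$ without differentiating the tangent spaces.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and vanishing on $[a^2/8,\infty)$. Below, $\chi$ and its derivative $\dot\chi$ are evaluated at $|q'-q|^2/2$. Define
\begin{align}
w&=\chi\,\rme^{-\beta(\widetilde H(q,q')-H(q,p))},\label{eq:w}\\
g&=\frac{2w}h\,B^{-T}\Big[G(q)\lambda+\frac h2\nabla\xi(q)^T\big(\nabla V(q')-\nabla V(q)\big)\Big]\label{eq:g}\\
&\qquad-\frac2\beta\,\dot\chi\,\rme^{-\beta(\widetilde H(q,q')-H(q,p))}B^{-T}\nabla\xi(q)^T(q'-q).\notag
\end{align}
The matrix $B$ is, up to a scalar factor, the Jacobian matrix in Newton's method for the position constraint. Thus $w$ and $g$ use only quantities computed during a GHMC step. They are bounded for fixed $h$, since $|B^{-1}|\leq1/c_0$.

\begin{theorem}[Exact thermodynamic integration]\label{th:exact}
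Assume {\rm(H)} and let $h\leq h_0$. The function $Z_h(z)=Z(z)\av w$ is positive and $C^1$ on $\cO$, and
\begin{equation}\label{eq:gradZh}
\nabla Z_h(z)=-\beta Z(z)\av g .
\end{equation}
Consequently, \eqref{eq:exact} holds for all $z_0,z_1\in\cO$.
\end{theorem}

\begin{proof}
The kernel $\rho(q,q')=\chi\,\rme^{-\beta\widetilde H(q,q')}$ is symmetric, $C^1$, and supported in $\{|q'-q|\leq a/2\}$. For $z,z'\in\cO$, set
\[
Y(z,z')=C_h\iint\rho(q,q')\,J(q,q')\,\sigma_z(dq)\,\sigma_{z'}(dq').
\]
(Pairings of this form are used to compare surfaces in~\cite{VG05}.) The function $Y$ is symmetric by~\eqref{eq:Jsym}, and $Y(z,z)=Z_h(z)>0$ by~\eqref{eq:pair}. For $|z'-z|<r_0$, Lemma~\ref{l:proj} gives
\[
Y(z,z')=C_h\int_{\Sigma(z)}\int_{\{y\in T_q,\ |y|\leq r_0\}}\rho\big(q,Q(q,y,z')\big)\,dy\,\sigma_z(dq).
\]
The integrand is uniformly Lipschitz in $z'$. At any given $z'$, it is differentiable for almost every $(q,y)$. We differentiate under the integral and return to the variable~$q'$:
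\begin{equation}\label{eq:gradY}
\nabla_{z'}Y(z,z')=C_h\iint B^{-T}\nabla\xi(q)^T\nabla_{q'}\rho\;J\,\sigma_z(dq)\,\sigma_{z'}(dq').
\end{equation}

The integrand in~\eqref{eq:gradY} is bounded. It is continuous wherever $q,q'\notin\cS$, hence almost everywhere for each measure $\sigma_z\otimes\sigma_{z'}$. These measures are weakly continuous in $(z,z')$, so $\nabla_{z'}Y$ is continuous. By symmetry, $\nabla_zY$ also exists and is continuous. Therefore $Y$ is $C^1$ near the diagonal, and
\begin{equation}\label{eq:diag}
\nabla Z_h(z)=2\,\nabla_{z'}Y(z,z).
\end{equation}

Now $\nabla_{q'}\rho=\rme^{-\beta\widetilde H}\big(\dot\chi\,(q'-q)-\beta\chi\nabla_{q'}\widetilde H\big)$, and~\eqref{eq:sym} gives
\begin{equation}\label{eq:gradH}
\nabla\xi(q)^T\nabla_{q'}\widetilde H=\frac1h\Big[G(q)\lambda+\frac h2\nabla\xi(q)^T\big(\nabla V(q')-\nabla V(q)\big)\Big].
\end{equation}
Together with~\eqref{eq:pair}, this proves~\eqref{eq:gradZh}. Hence $-\beta^{-1}\ln Z_h=\Frgd-\beta^{-1}\ln\av w$ has gradient $\av g/\av w$. Integrating this gradient yields~\eqref{eq:exact}, since $\av1$ is independent of $z$.
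\end{proof}

\section{Error estimates for the average of the Lagrange multipliers}\label{sec:upper}

We now return to the uncorrected estimator~\eqref{eq:A}.

\begin{theorem}\label{th:upper}
Assume {\rm(H$_\alpha$)} with $\alpha\in(0,1]$. There is a constant $C$ such that the following holds for all sufficiently small $h$.
\begin{enumerate}[\rm(i)]
\item For all $z_0,z_1\in\cO$,
\[
\Big|\int_{z_0}^{z_1}A_h(z)\cdot dz-\big(\Frgd(z_1)-\Frgd(z_0)\big)\Big|\leq Ch^{3\alpha-1}.
\]
\item If $\alpha>1/2$, then $\Frgd\in C^1(\cO)$ and $\sup_{\cO}|A_h-\nabla\Frgd|\leq Ch^{2\alpha-1}$.
\end{enumerate}
\end{theorem}

Comparing $(\lambda+\lambda')/h$ directly with the exact formula leaves an error of order $h^{2\alpha-1}$. To gain another factor $h^\alpha$, we compare it with an average of the exact formulas over all smaller time-steps. Section~\ref{sec:step} collects bounds on one step, Section~\ref{sec:dh} differentiates $\lambda$ with respect to $h$, and Section~\ref{sec:end} concludes.

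\subsection{Bounds on one step}\label{sec:step}

We write $X\lesssim h^k$ when $|X|\leq Ch^k(1+|p|)^C$ on $\{h|p|\leq a\}$, uniformly in $z\in\cO$ and $h\leq h_0$. Such bounds can be multiplied, and they imply $\av X=\rO(h^k)$.

\begin{lemma}\label{l:step}
Under {\rm(H$_\alpha$)}, the weight $w$ is bounded uniformly in $h$, and
\[
\lambda,\lambda'\lesssim h^\alpha,\qquad 1-w\lesssim h^{2\alpha},\qquad g\lesssim h^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:y}, $q'-q\lesssim h$. Since $\xi(q')=\xi(q)$, both $\nabla\xi(q)^T(q'-q)$ and $\nabla\xi(q')^T(q'-q)$ are $\rO(|q'-q|^{1+\alpha})$. The bounds on $\lambda,\lambda'$ follow from~\eqref{eq:sym}. The normal displacement $\eta=q'-q-y$ satisfies $\eta\lesssim h^{1+\alpha}$.

Using $|q'-q|^2=|y|^2+|\eta|^2$ and $p=y/h+\frac h2P(q)\nabla V(q)$, we find
\begin{equation}\label{eq:diffH}
\widetilde H-H=\frac{|\eta|^2}{2h^2}+\frac{V(q')-V(q)-y\cdot\nabla V(q)}2-\frac{h^2}8|P(q)\nabla V(q)|^2 .
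\end{equation}
The three terms are $\lesssim h^{2\alpha}$, $h^{1+\alpha}$ and $h^2$ respectively. The first is nonnegative and the other two are bounded. Hence $\rme^{-\beta(\widetilde H-H)}$ is uniformly bounded, and differs from $1$ by at most $C|\widetilde H-H|\lesssim h^{2\alpha}$. Also $1-\chi\leq C|q'-q|^2\lesssim h^2$. This proves the claims on $w$, and the bound on $g$ follows from~\eqref{eq:g}.
\end{proof}

\begin{remark}
Under (H$_1$), the lemma gives $\E_{z,h}(|w-1|^2)=\rO(h^4)$ and $\E_{z,h}(|g|^2)=\rO(1)$. The reweighting in~\eqref{eq:exact} therefore does not degenerate as $h\to0$.
\end{remark}

\subsection{Differentiation with respect to the time-step}\label{sec:dh}

Set $\Lambda(h)=\av\lambda$, with the dependence on $z$ left implicit. The derivative $\partial_h\lambda$ is taken at fixed $(q,p)$.

\begin{lemma}\label{l:dh}
Under {\rm(H$_\alpha$)}, and uniformly in $z\in\cO$,
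\begin{align}
\av{\lambda'}&=\Lambda+\av{(1-w)(\lambda'-\lambda)},\label{eq:id1}\\
h\,\partial_h\lambda&=B^{-1}\Big[G(q')\lambda'+\frac h2\nabla\xi(q')^T\big(\nabla V(q)-\nabla V(q')\big)\Big],\label{eq:id2}\\
\partial_h\Lambda&=\av{\partial_h\lambda}+\rO(h^\infty)=-\frac{\nabla Z_h}{2\beta Z}+\av{(1-w)\,\partial_h\lambda}+\rO(h^\infty).\label{eq:id3}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:pair}, the measure $w\,d\mu_z$ is symmetric in $(q,q')$. Thus $\av{w\lambda}=\av{w\lambda'}$, which is~\eqref{eq:id1}.

The multiplier $\lambda$ solves $\xi\big(q+hp-\frac{h^2}2\nabla V(q)+h\nabla\xi(q)\lambda\big)=z$. It is $C^1$ in $h$ by Lemma~\ref{l:proj}, and differentiating gives
\[
\nabla\xi(q')^T\Big(p^{1/2}-\frac h2\nabla V(q)\Big)+hB\,\partial_h\lambda=0 .
\]
Since $h\nabla_q\widetilde H=-p^{1/2}+\frac h2\nabla V(q)$, this reads
\begin{equation}\label{eq:key}
\partial_h\lambda=B^{-1}\nabla\xi(q')^T\nabla_q\widetilde H .
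\end{equation}
Equation~\eqref{eq:gradH}, with $q$ and $q'$ exchanged, now gives~\eqref{eq:id2}.

When $\Lambda$ is differentiated, the moving boundary $\{|p|=a/h\}$ contributes a term which carries the factor $\rme^{-\beta a^2/(2h^2)}$. This gives the first equality in~\eqref{eq:id3}. For the second, exchange $q$ and $q'$ in~\eqref{eq:gradY}--\eqref{eq:diag}:
\[
\nabla Z_h=2C_h\iint B^{-1}\nabla\xi(q')^T\nabla_q\rho\;J\,\sigma_z(dq)\,\sigma_z(dq').
\]
The term containing $\dot\chi$ is supported where $|q'-q|$ is bounded below. For small $h$, this forces $|p|\geq c/h$ with $c>0$, so this term is $\rO(h^\infty)$. By~\eqref{eq:key}, the remaining term is $-2\beta Z\av{w\,\partial_h\lambda}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:end}

Lemma~\ref{l:step} and~\eqref{eq:id1} give
\begin{equation}\label{eq:onesided}
\av{\lambda'}=\Lambda+\rO(h^{3\alpha}),\qquad A_h=\frac{2\Lambda}h+\rO(h^{3\alpha-1}).
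\end{equation}
By~\eqref{eq:id2}, $\partial_h\lambda\lesssim h^{\alpha-1}$. Thus~\eqref{eq:id3} becomes
\begin{equation}\label{eq:ode}
\partial_h\Lambda=-\frac{\nabla Z_h}{2\beta Z}+\rO(h^{3\alpha-1}).
\end{equation}
Introduce the average over time-steps
\[
\overline Z_h(z)=\frac1h\int_0^hZ_t(z)\,dt .
\]
By Lemma~\ref{l:step} and~\eqref{eq:gradZh}, $Z_t=Z+\rO(t^{2\alpha})$ and $\nabla Z_t=\rO(t^{\alpha-1})$. The latter bound is integrable at $t=0$. Hence $\overline Z_h$ is $C^1$ in $z$, with
\begin{equation}\label{eq:Zbar}
\overline Z_h=Z+\rO(h^{2\alpha}),\qquad\nabla\overline Z_h=\rO(h^{\alpha-1}).
\end{equation}
We integrate~\eqref{eq:ode} from $0$ to $h$, using $\Lambda(0+)=0$. With~\eqref{eq:onesided} and~\eqref{eq:Zbar}, this yields
\begin{equation}\label{eq:almostgrad}
A_h=-\frac{\nabla\overline Z_h}{\beta Z}+\rO(h^{3\alpha-1})=\nabla\Big(-\frac1\beta\ln\overline Z_h\Big)+\rO(h^{3\alpha-1}).
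\end{equation}
Moreover $-\beta^{-1}\ln\overline Z_h=\Frgd+\rO(h^{2\alpha})$, and $2\alpha\geq3\alpha-1$. Integrating~\eqref{eq:almostgrad} from $z_0$ to $z_1$ proves~(i).

For (ii), note that
\[
B^{-1}G(q')-{\rm Id}=B^{-1}\nabla\xi(q')^T\big(\nabla\xi(q')-\nabla\xi(q)\big)\lesssim h^\alpha .
\]
Hence $h\,\partial_h\lambda-\lambda'\lesssim h^{2\alpha}$ by~\eqref{eq:id2}. Using~\eqref{eq:id3} and~\eqref{eq:onesided}, we obtain, for any $\alpha\in(0,1]$,
\begin{equation}\label{eq:pointwise}
h^2\,\partial_h\Big(\frac\Lambda h\Big)=h\,\partial_h\Lambda-\Lambda=\av{h\,\partial_h\lambda-\lambda'}+\rO(h^{3\alpha})=\rO(h^{2\alpha}).
\end{equation}
If $\alpha>1/2$, then $h^{2\alpha-2}$ is integrable at $0$. So $2\Lambda/h$, and with it $A_h$, converges uniformly to a limit $A_0$, with an error $\rO(h^{2\alpha-1})$. The $C^1$ functions $-\beta^{-1}\ln\overline Z_h$ converge uniformly to $\Frgd$, and by~\eqref{eq:almostgrad} their gradients converge uniformly to $A_0$. Thus $\Frgd$ is $C^1$ and $\nabla\Frgd=A_0$. \qed

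\section{Optimality of the error estimates}\label{sec:lower}

We state the lower bounds in Section~\ref{sec:state}. Section~\ref{sec:cubic} computes the cubic error term, and Sections~\ref{sec:pf12} and~\ref{sec:pf3} complete the proofs. Section~\ref{sec:kinks} treats coordinates with kinks.

\subsection{The lower bounds}\label{sec:state}

We work on the cylinder $(\R/2\pi\mathbb Z)\times\R$, with $m=1$, $\cO=(-1,1)$, $\beta=1$ and $V=0$. Only the values of $V$ near $\cK$ matter, so a confining potential may be added elsewhere. Changing the cut-off $a$ modifies the averages below by $\rO(h^\infty)$.

Besides $A_h$, we consider all estimators of the form
\begin{equation}\label{eq:comb}
\widehat A_h(z)=\sum_{i=1}^I\E_{z,\tau_ih}\Big(\frac{c_i\lambda+c_i'\lambda'}{\tau_ih}\Big).
\end{equation}
Here the $\tau_i>0$ are distinct, the real constants $c_i,c_i'$ are not all zero, and the multipliers in the $i$-th term are those of the time-step $\tau_ih$. This class contains the one-sided estimator $2\lambda/h$ and every Richardson extrapolation of $A_h$.

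\begin{theorem}\label{th:lower}\
\begin{enumerate}[\rm(i)]
\item Let $\alpha\in(0,1]$, $\alpha\neq1/3$. There is a coordinate $\xi$ satisfying {\rm(H$_\alpha$)}, analytic if $\alpha=1$, such that $\Frgd$ and $A_h$ are independent of $z$ and
\[
\liminf_{h\to0}h^{1-3\alpha}|A_h|>0 .
\]
\item Let $\alpha\in(0,1)$ and let $\widehat A_h$ have the form~\eqref{eq:comb}. There is a coordinate $\xi$ satisfying {\rm(H$_\alpha$)} such that $\Frgd$ and $\widehat A_h$ are independent of $z$ and
\[
\limsup_{h\to0}h^{1-3\alpha}|\widehat A_h|>0 .
\]
\item Let $\alpha\in(0,1)$. There is a coordinate $\xi$ satisfying {\rm(H$_\alpha$)} such that $A_h(0)\to-\infty$ if $\alpha\leq1/2$, and
\[
\liminf_{h\to0}h^{1-2\alpha}\big(A_h(0)-\Frgd'(0)\big)>0\qquad\text{if }\alpha>1/2 .
\]
\end{enumerate}
\end{theorem}

Item (ii) includes $\widehat A_h=A_h$ and $\alpha=1/3$. Together with Theorem~\ref{th:upper}, it shows that thermodynamic integration with $A_h$ converges to the correct value for all systems satisfying (H$_\alpha$) if and only if $\alpha>1/3$.

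\subsection{The cubic term for a translated graph}\label{sec:cubic}

Let $f\in C^{1,\alpha}$ be $2\pi$-periodic, and consider
\begin{equation}\label{eq:graph}
\xi(q)=q_2-\delta f(q_1),\qquad 0<\delta\leq1,\quad\delta\|f'\|_\infty\leq\tfrac12 .
\end{equation}
The level sets are vertical translates of each other. Thus $Z$, $Z_h$ and the averages of the multipliers are independent of $z$. Assumption (H) holds with $c_0=3/4$, so $a$ can be fixed independently of $\delta$. In the rest of the proof of Theorem~\ref{th:lower}, a bound which displays a power of $\delta$ has a constant independent of $\delta$.

Write $x=q_1$, and identify $p$ with its component along the unit tangent vector $G^{-1/2}(1,\delta f'(x))$. Let $\E_0$ be the expectation for which $x$ is uniform on the circle and $p$ is an independent standard Gaussian variable. Define
\[
\ell=\frac{f(x+hp)-f(x)}h-pf'(x),\qquad\ell'=pf'(x+hp)-\frac{f(x+hp)-f(x)}h ,
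\]
and $N(h)=\E_0(\ell^3)$. Note that $\ell,\ell'\lesssim h^\alpha$ and $\ell'=h\,\partial_h\ell$.

\begin{lemma}\label{l:cubic}
For the coordinate~\eqref{eq:graph},
\[
\E_{z,h}\Big(\frac\lambda h\Big)=\frac{\delta^3}6\,\frac Nh+\mathcal R,\qquad A_h=\frac{\delta^3}6\,h\,\partial_h\Big(\frac Nh\Big)+\mathcal R,
\]
where $\mathcal R$ stands for $\rO(\delta^{3+2\alpha}h^{3\alpha-1})+\rO(h^\infty)$.
\end{lemma}

\begin{proof}
Let $s=q_1'-q_1$ and $\Delta f=f(x+s)-f(x)$. The tangential part of~\eqref{eq:sym} reads $hp\sqrt{G(q)}=s+\delta^2f'(x)\Delta f$. Hence $s=hp\,(1+\rO(\delta^2))$. The normal parts give
\[
\lambda=\frac{\delta\,(\Delta f-sf'(x))}{h\,G(q)},\qquad\lambda'=\frac{\delta\,(sf'(x+s)-\Delta f)}{h\,G(q')} .
\]
Since $f'\in C^\alpha$, replacing $s$ by $hp$ changes the two parentheses by $\rO(\delta^{2\alpha}|hp|^{1+\alpha})$. The quantities $G(q)$, $G(q')$ and $B$ are $1+\rO(\delta^2)$, and so is the density of $\mu_z$ with respect to the law defining $\E_0$. With~\eqref{eq:id2}, we get
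\begin{equation}\label{eq:approx}
\lambda-\delta\ell,\quad\lambda'-\delta\ell',\quad h\,\partial_h\lambda-\delta\ell'\ \lesssim\ \delta^{1+2\alpha}h^\alpha .
\end{equation}

Since $V=0$, \eqref{eq:diffH} reduces to $\widetilde H-H=G(q)\lambda^2/2$. On $\{\chi=1\}$ we therefore have
\[
1-w-\tfrac12\delta^2\ell^2\lesssim\delta^{2+2\alpha}h^{2\alpha}.
\]
The complement of this set contributes $\rO(h^\infty)$ to all averages. As $\nabla Z_h=0$, equation~\eqref{eq:id3} gives
\[
\partial_h\Lambda=\frac{\delta^3}{2h}\E_0(\ell^2\ell')+\mathcal R=\frac{\delta^3}6\,\partial_hN+\mathcal R .
\]
Integrating from $0$ to $h$ proves the first formula. Next, \eqref{eq:id1} gives
\[
\frac{\av{\lambda'}-\Lambda}h=\frac{\delta^3}{2h}\E_0\big(\ell^2(\ell'-\ell)\big)+\mathcal R=\delta^3\Big(\frac{\partial_hN}6-\frac N{2h}\Big)+\mathcal R .
\]
Adding twice the first formula proves the second.
\end{proof}

We apply the lemma to lacunary series
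\begin{equation}\label{eq:lac}
f'(x)=\sum_{j\geq0}b_j\sin(2^jx),\qquad|b_j|\leq C\,2^{-\alpha j}.
\end{equation}
For $\alpha<1$, splitting the sum at $2^j|x_1-x_2|=1$ shows that $|f'(x_1)-f'(x_2)|\leq C'|x_1-x_2|^\alpha$. For $\alpha=1$ we use only a finite sum. Put $\Pi_j=2^jb_j^2b_{j+1}$ and $\Pi_{-1}=0$. With $t=\kappa^2/2$, define
\begin{equation}\label{eq:phipsi}
\varphi(\kappa)=\frac{1-(1-2t)\rme^{-t}}t,\qquad\psi(\kappa)=\frac{1-(1+t-2t^2)\rme^{-t}}t .
\end{equation}
A differentiation gives $\kappa\varphi'(\kappa)=-2\psi(\kappa)$. Both functions are smooth and even, and they are $\rO(\kappa^{-2})$ at infinity. Moreover $\psi(\kappa)\sim5\kappa^2/4$ at $0$, and $\psi(\kappa)>0$ for $\kappa>0$ because $\rme^t>1+t$.

Lemma~\ref{l:fourier} in the appendix expresses $N/h$ as a series. The decay of $\varphi$ and $\psi$ allows us to differentiate it term by term. Lemma~\ref{l:cubic} then becomes
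\begin{align}
\E_{z,h}\Big(\frac\lambda h\Big)&=\frac{\delta^3}8\sum_{j\geq0}(\Pi_j-\Pi_{j-1})\,\varphi(2^jh)+\mathcal R,\label{eq:series1}\\
A_h&=-\frac{\delta^3}4\sum_{j\geq0}(\Pi_j-\Pi_{j-1})\,\psi(2^jh)+\mathcal R.\label{eq:series2}
\end{align}

\subsection{Free energy differences}\label{sec:pf12}

\begin{proof}[Proof of Theorem~\ref{th:lower}{\rm(i)}]
For $\alpha<1$, take $b_j=2^{-\alpha j}$, so that $f'$ is a Weierstrass function. For $j\geq1$,
\[
\Pi_j-\Pi_{j-1}=2^{-\alpha}(1-2^{3\alpha-1})\,2^{(1-3\alpha)j}.
\]
As $\alpha\neq1/3$, the terms with $j\geq1$ in~\eqref{eq:series2} are nonzero and have the same sign. The one with $1\leq2^jh<2$ has absolute value at least $c\,h^{3\alpha-1}$, where $c>0$ is independent of $h$ and $\delta$. The term $j=0$ is $\rO(h^2)$, hence negligible.

For $\alpha=1$, take $b_0=b_1=1$ and $b_j=0$ otherwise. The sum in~\eqref{eq:series2} is then $\psi(h)-\psi(2h)\sim-15h^2/4$.

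In both cases, $\liminf h^{1-3\alpha}|A_h|\geq c'\delta^3-C\delta^{3+2\alpha}$ with $c'>0$. This is positive for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}{\rm(ii)}]
Set
\[
\Psi(\kappa)=\sum_{i=1}^I\Big(\frac{c_i-c_i'}8\,\varphi(\tau_i\kappa)-\frac{c_i'}4\,\psi(\tau_i\kappa)\Big),\qquad\Theta(\kappa)=\Psi(\kappa)-\Psi(2\kappa).
\]
By~\eqref{eq:series1}--\eqref{eq:series2} and a summation by parts,
\[
\widehat A_h=\delta^3\sum_{j\geq0}\Pi_j\,\Theta(2^jh)+\mathcal R .
\]

Up to additive constants, $t\varphi(\tau_i\kappa)$ and $t\psi(\tau_i\kappa)$ are products of $\rme^{-\tau_i^2t}$ with polynomials in $t$ of degree exactly one and two. Since the $\tau_i$ are distinct, these $2I$ functions are linearly independent, so $\Psi\not\equiv0$. If $\Theta$ vanished identically, we would have $\Psi(\kappa)=\Psi(2^k\kappa)\to0$ as $k\to\infty$, for every $\kappa>0$. Hence there is $\kappa_0>0$ with $\Theta(\kappa_0)\neq0$. Also, $|\Theta(\kappa)|\leq C\min(\kappa^2,\kappa^{-2})$.

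Take $b_j=2^{-\alpha j}$ if $j\in\{k^2,k^2+1\}$ for some integer $k\geq2$, and $b_j=0$ otherwise. Then $\Pi_j=2^{-\alpha}2^{(1-3\alpha)j}$ for $j=k^2$, $k\geq2$, and the other $\Pi_j$ vanish. Thus
\[
h^{1-3\alpha}\sum_{j\geq0}\Pi_j\,\Theta(2^jh)=2^{-\alpha}\sum_{k\geq2}(2^{k^2}h)^{1-3\alpha}\,\Theta(2^{k^2}h).
\]
Let $h=\kappa_02^{-l^2}$ with $l\to\infty$. The term $k=l$ contributes $2^{-\alpha}\kappa_0^{1-3\alpha}\Theta(\kappa_0)\neq0$. The sum of the other terms tends to $0$, because $|1-3\alpha|<2$ and $|k^2-l^2|\geq2l-1$. As in (i), a small $\delta$ makes the remainder smaller than the main term.
\end{proof}

\subsection{The mean force at a point}\label{sec:pf3}

\begin{proof}[Proof of Theorem~\ref{th:lower}{\rm(iii)}]
Let $\xi$ be given by~\eqref{eq:graph}, and set
\[
f(x)=\sum_{j\geq0}2^{-(1+\alpha)j}\cos(2^jx),\qquad v(x)=\sum_{j\geq0}2^{-\alpha j}\cos(2^jx).
\]
For $\delta\|v\|_\infty\leq1/2$, our example is
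\[
\xi_*(q)=\int_{q_1}^{q_1+\xi(q)}\frac{du}{1+\delta v(u)} .
\]
This function is periodic in $q_1$ and of class $C^{1,\alpha}$, and $\partial_{q_2}\xi_*\geq2/3$. It therefore satisfies (H$_\alpha$). It has the same zero set as $\xi$, on which $\nabla\xi_*=\nabla\xi/(1+\delta v(q_1))$. At $z=0$, the two coordinates thus define the same RATTLE step and the same measure $\mu_0$. The multipliers of $\xi_*$ are
\[
\lambda_*=(1+\delta v(x))\,\lambda,\qquad\lambda_*'=(1+\delta v(x+s))\,\lambda' .
\]

For the coordinate $\xi$ we have $G(q')-B=\delta^2f'(x+s)\big(f'(x+s)-f'(x)\big)$. So~\eqref{eq:id2} gives $h\,\partial_h\lambda-\lambda'\lesssim\delta^3h^{2\alpha}$. We apply~\eqref{eq:pointwise} to $\Lambda_*=\av{\lambda_*}$, and use~\eqref{eq:approx} and $s=hp\,(1+\rO(\delta^2))$:
\begin{equation}\label{eq:star}
h^2\partial_h\Big(\frac{\Lambda_*}h\Big)=-\delta^2\,\E_0\big[(v(x+hp)-v(x))\,\ell'\big]+\rO\big((\delta^3+\delta^{2+2\alpha})h^{2\alpha}\big)+\rO(h^{3\alpha}).
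\end{equation}

Distinct frequencies are orthogonal. If $f$ and $v$ are both replaced by $\cos(kx)$, the average in $x$ of $h\,(v(x+hp)-v(x))\,\ell'$ is $\frac12\kappa p\sin(\kappa p)-1+\cos(\kappa p)$, with $\kappa=kh$. Its Gaussian mean is $(1+t)\rme^{-t}-1$, with $t=\kappa^2/2$. Writing $t_j=4^jh^2/2$, we obtain
\[
-\E_0\big[(v(x+hp)-v(x))\,\ell'\big]=\frac1h\sum_{j\geq0}2^{-(1+2\alpha)j}\big(1-(1+t_j)\rme^{-t_j}\big)\geq c\,h^{2\alpha}.
\]
Indeed, all terms are positive, and it suffices to keep the one with $1\leq2^jh<2$.

Fix $\delta$ small. By~\eqref{eq:star}, there is $c'>0$ such that $\partial_h(\Lambda_*/h)\geq c'h^{2\alpha-2}$ for small $h$. If $\alpha<1/2$, then $\Lambda_*/h$ tends to $-\infty$ at least as fast as a multiple of $-h^{2\alpha-1}$. If $\alpha=1/2$, it does so at least logarithmically. If $\alpha>1/2$, then $2\Lambda_*/h$ tends to $\Frgd'(0)$ by Theorem~\ref{th:upper}, and exceeds this limit by at least a positive multiple of $h^{2\alpha-1}$. In each case, the error $\rO(h^{3\alpha-1})$ in~\eqref{eq:onesided} is negligible.
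\end{proof}

\subsection{Reaction coordinates with kinks}\label{sec:kinks}

A nonzero limiting bias also occurs for elementary coordinates. For an integer $k\geq5$, let $\vartheta=2\pi/k$ and
\begin{equation}\label{eq:polygon}
\xi(q)=\max_{1\leq i\leq k}\big(q_1\cos i\vartheta+q_2\sin i\vartheta\big),\qquad q\in\R^2 .
\end{equation}
The level sets are regular polygons. Let $\cO$ be a bounded interval with $\overline\cO\subset(0,\infty)$, and let $\cS$ be the union of the rays through the vertices. Choose $r$ so small that a ball of radius $2r$ centered in $U$ meets at most one ray. Then (H) holds with $c_0=\cos\vartheta$, so formula~\eqref{eq:exact} is exact for this coordinate.

\begin{proposition}\label{p:polygon}
For the coordinate~\eqref{eq:polygon}, with $V=0$ and any $\beta>0$,
\[
\Frgd'(z)=-\frac1{\beta z},\qquad\lim_{h\to0}A_h(z)=\frac{(1+\cos\vartheta)^2}{4\cos\vartheta}\,\Frgd'(z),
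\]
uniformly in $z\in\cO$. The factor exceeds $1$, and equals $9/8$ for $k=6$.
\end{proposition}

\begin{proof}
The perimeter is $Z(z)=2kz\tan(\vartheta/2)$, which gives $\Frgd'$. A step passes at most one vertex, and both multipliers vanish if it passes none. Suppose that the next vertex in the direction of motion is at a distance $u<h|p|$. Then~\eqref{eq:sym} gives
\[
h\lambda=-(h|p|-u)\tan\vartheta,\qquad h\lambda'=-u\sin\vartheta .
\]
The integral of $(\lambda+\lambda')/h$ over $u\in(0,h|p|)$ is $-\frac12|p|^2(\tan\vartheta+\sin\vartheta)$. Summing over the $k$ vertices yields
\[
A_h(z)=-\frac{\tan\vartheta+\sin\vartheta}{4z\tan(\vartheta/2)}\,\E_{z,h}(|p|^2).
\]
It remains to use $\E_{z,h}(|p|^2)\to1/\beta$ and $\tan(\vartheta/2)=\sin\vartheta/(1+\cos\vartheta)$.
\end{proof}

Up to a rotation and a constant factor, the case $k=6$ is the extension $\max_iq_i-\min_iq_i$ of three identical particles on a line, with their center of mass fixed. For this system without potential, the uncorrected method overestimates the magnitude of every free energy difference by one eighth in the limit $h\to0$.

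\section{Appendix: A Fourier computation}\label{sec:app}

The following lemma was used to derive~\eqref{eq:series1}--\eqref{eq:series2}.

\begin{lemma}\label{l:fourier}
For the series~\eqref{eq:lac}, with $\varphi$ defined in~\eqref{eq:phipsi},
\[
\frac{N(h)}h=\frac34\sum_{j\geq0}(\Pi_j-\Pi_{j-1})\,\varphi(2^jh).
\]
\end{lemma}

\begin{proof}
Denote by $[\,\cdot\,]$ the average over $x$, and set
\[
R(s)=\big[(f(x+s)-f(x)-sf'(x))^3\big],\qquad S(s)=3\big[f'(x)^2\big(f'(x+s)-f'(x-s)\big)\big].
\]

\smallskip
\noindent Step 1: We show that
\begin{equation}\label{eq:RS}
R(s)+R(-s)=s^2\int_0^sS(s')\,ds' .
\end{equation}
For $s\neq0$, let $u_0=f'(x)$, $u_1=f'(x+s)$ and $\bar u=s^{-1}\int_0^sf'(x+s')\,ds'$. After a translation of $x$ in $R(-s)$,
\begin{align*}
s^{-3}\big(R(s)+R(-s)\big)&=\big[(\bar u-u_0)^3+(u_1-\bar u)^3\big]\\
&=\big[u_1^3-u_0^3\big]+3\big[\bar u^2(u_1-u_0)\big]+3\big[\bar u\,(u_0^2-u_1^2)\big].
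\end{align*}
The first term vanishes by translation invariance. The second vanishes because $u_1-u_0=s\,\partial_x\bar u$. With $\Gamma(s')=[f'(x)^2f'(x+s')]$, the third equals
\[
\frac3s\int_0^s\big(\Gamma(s')-\Gamma(s'-s)\big)\,ds'=\frac3s\int_0^s\big(\Gamma(s')-\Gamma(-s')\big)\,ds' .
\]
This proves~\eqref{eq:RS}.

\smallskip
\noindent Step 2: We have $f'(x+s)-f'(x-s)=2\sum_jb_j\cos(2^jx)\sin(2^js)$. The frequency $2^j$ appears in $(f')^2$ only as $2^{j-1}+2^{j-1}$ and as $2^{j+1}-2^j$. With $b_{-1}=0$, this gives
\[
\big[f'(x)^2\cos(2^jx)\big]=\tfrac12b_jb_{j+1}-\tfrac14b_{j-1}^2 .
\]
Hence
\[
S(s)=3\sum_{j\geq0}2^{-j}(\Pi_j-\Pi_{j-1})\sin(2^js),
\]
and this series converges absolutely.

\smallskip
\noindent Step 3: The law of $p$ is symmetric, so~\eqref{eq:RS} yields
\begin{align*}
\frac{N(h)}h=\frac{\E_0\big(R(hp)\big)}{h^4}&=\frac1{2h^2}\,\E_0\Big(p^2\int_0^{hp}S(s)\,ds\Big)\\
&=\frac32\sum_{j\geq0}(\Pi_j-\Pi_{j-1})\,\frac{\E_0\big(p^2(1-\cos(2^jhp))\big)}{(2^jh)^2}.
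\end{align*}
Finally, $\E_0\big(p^2(1-\cos\kappa p)\big)=1-(1-\kappa^2)\rme^{-\kappa^2/2}=\kappa^2\varphi(\kappa)/2$.
\end{proof}

\end{document}
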